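\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CC}{\mathcal{CC}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{conv}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inter}{int}

\begin{document}

\title{Local and Boundary Formulas for Preimages of Relaxed One-Sided Lipschitz Mappings with Negative Lipschitz Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns solution sets of inclusions governed by relaxed one-sided Lipschitz mappings with negative constants. Eberhard, Mordukhovich and Rieger represented such a preimage as an intersection of explicit sets indexed by all points of $\R^d$. They asked whether the points of an arbitrarily small neighborhood of the preimage suffice, and whether the points of the preimage itself suffice for continuous mappings. We answer both questions affirmatively, for mappings with convex and compact values in any Hilbert space. For continuous mappings the boundary of the preimage is enough, and if the constant used in the formula is not the optimal one, then an index set works exactly when its closure contains this boundary. Using only a $\delta$-net of points causes an error of order $\sqrt\delta$, which is sharp and does not depend on the dimension or on a modulus of continuity. If the values are merely closed, bounded and convex, then both answers become negative in every infinite-dimensional Hilbert space.
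\end{abstract}

\noindent\textbf{Keywords:} Variational analysis, relaxed one-sided Lipschitz property, preimages, localization, error bounds\\
\noindent\textbf{MSC codes:} 49J53, 47H04, 47H10

\section{Introduction}

One-sided Lipschitz conditions give stability estimates for set-valued mappings that need not be Lipschitzian, or even continuous. The {\em relaxed one-sided Lipschitz property} goes back to the work of Donchev \cite{D96} on differential inclusions. When its constant $\ell$ is negative, it resembles strong monotonicity of $-F$. However, the inclusion $\bar y\in F(x)$ may then have many solutions, and describing all of them is a problem of its own.

Much of the earlier work deals with a single solution. Existence is proved in \cite{D02,D04}, and a distance estimate in \cite{BR10}. Beyn and Rieger \cite{BR15} attached to each pair $(x,y)$ in the graph of $F$ an explicit ball that contains a solution, and Rieger and Weth \cite{RW} carried this result over to Hilbert spaces. The work closest to ours is that of Eberhard, Mordukhovich and Rieger \cite{EMR}. Writing $G_F(x,\bar y)$ for the union of these balls over $y\in F(x)$, they proved for upper semicontinuous mappings on $\R^d$ with convex and compact values that
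\[
F^{-1}(\bar y)=\bigcap_{x\in\R^d}G_F(x,\bar y).
\]
At the end of \cite[Section~3]{EMR} they left two questions open. Can $x$ be restricted to an {\em arbitrarily small neighborhood} of $F^{-1}(\bar y)$? If $F$ is continuous, can $x$ be restricted to $F^{-1}(\bar y)$ {\em itself}? We are not aware of an earlier answer to either question. The argument of \cite{EMR} does not give one, since it excludes a non-solution $z$ by means of a point $x$ close to $z$, however far $z$ is from the preimage.

We show that both answers are affirmative, in Hilbert spaces of any dimension, and that in the continuous case only the {\em boundary} of the preimage is needed. The new ingredient is a stronger solvability theorem: every point $z$ outside the preimage lies on a ray that starts at a solution $p$ such that $p$ belongs to {\em all} the Beyn--Rieger balls attached to {\em all} points of that ray. Points near the beginning of this ray exclude $z$. The same theorem makes the preimage formula quantitative, so that in $\R^d$ finitely many evaluations of a possibly discontinuous mapping enclose the whole preimage with a guaranteed accuracy.

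Section~\ref{prel} fixes the notation and records two basic facts. The solvability theorem is proved in Section~\ref{solv}. Section~\ref{local} contains the main result, Theorem~\ref{main}, and Section~\ref{nets} derives sharp error bounds. Section~\ref{noncompact} shows that compactness of the values cannot be omitted, and Section~\ref{conc} lists some remaining questions.

\section{Preliminaries}\label{prel}

Let $H\ne\{0\}$ be a real Hilbert space, and let $\CC(H)$ be the family of its nonempty, convex and norm-compact subsets. For $X\subset H$ we write $\cl X$, $\inter X$ and $\bd X$ for the closure, interior and boundary, and $B_r(X)=B(X,r)=\{x:\dist(x,X)\le r\}$. The metric projection onto a nonempty closed convex set $X$ is $P_X$. The {\em contingent cone} $T_X(p)$ consists of all limits of sequences $(x_k-p)/s_k$ with $x_k\in X$ and $s_k\downarrow0$.

\begin{definition}[relaxed one-sided Lipschitz property]
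A set-valued mapping $F$ from $H$ to $H$ is {\sc $\ell$-relaxed one-sided Lipschitz} ($\ell$-ROSL) if, whenever $x,x'\in H$ and $y\in F(x)$, some $y'\in F(x')$ satisfies
\[\langle y'-y,x'-x\rangle\le\ell\|x'-x\|^2.\]
\end{definition}

For $F:H\to\CC(H)$ put $F^{-1}(\bar y)=\{x:\bar y\in F(x)\}$ and
\[
\|F(x)\|=\max_{y\in F(x)}\|y\|,\qquad h(x,v)=\max_{y\in F(x)}\langle y,v\rangle .
\]
The function $h(x,\cdot)$ is sublinear and Lipschitz with constant $\|F(x)\|$. We call $F$ {\em upper (lower) hemicontinuous} at $p$ if $h(\cdot,v)$ is upper (lower) semicontinuous at $p$ for every $v\in H$. Upper semicontinuous mappings, as used in \cite{EMR}, are upper hemicontinuous. Mappings that are continuous in the Hausdorff metric have both properties.

For $\ell<0$ the sets introduced in \cite{EMR} are
\[
G_F(x,\bar y)=\bigcup_{y\in F(x)}B\Big(x+\frac1{2\ell}(\bar y-y),\frac1{2|\ell|}\|\bar y-y\|\Big).
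\]
Expanding a square shows that $z$ lies in the ball indexed by $y$ if and only if
\begin{equation}\label{ball}
\langle y-\bar y,z-x\rangle\ge|\ell|\,\|z-x\|^2.
\end{equation}

\begin{definition}[determining sets]
Given $F$, $\ell<0$ and $\bar y$, a set $D\subset H$ is {\sc determining} if $F^{-1}(\bar y)=\bigcap_{x\in D}G_F(x,\bar y)$.
\end{definition}

Throughout we abbreviate $S=F^{-1}(\bar y)$ and $G(x)=G_F(x,\bar y)$. These sets do not change when $(F,\ell,\bar y)$ is replaced by $((F-\bar y)/|\ell|,-1,0)$. We refer to $\ell=-1$, $\bar y=0$ as the {\em normalized case}. In this case \eqref{ball} and the ROSL property give, for all $x,z,w\in H$,
\begin{gather}
z\in G(x)\iff h(x,z-x)\ge\|z-x\|^2,\label{member}\\
h(x,x-w)\le h(w,x-w)-\|x-w\|^2.\label{rosl}
\end{gather}
In particular, $G(x)$ is closed and contained in $B(x,\|F(x)\|)$.

The first lemma follows by a classical argument for monotone operators; cf.\ \cite{FHK}.

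\begin{lemma}[local boundedness]\label{bounded}
An $\ell$-ROSL mapping $F:H\to\CC(H)$ with $\ell<0$ is bounded near every point, and hence on a neighborhood of every compact set.
\end{lemma}

\begin{proof}
Consider the normalized case, and suppose that $x_k\to x$, $y_k\in F(x_k)$ and $\|y_k\|\to\infty$. For $v\in H$, inequality \eqref{rosl} at the points $x_k$ and $x-v$ yields
\[
\langle y_k,v\rangle\le h(x-v,x_k-x+v)+\|y_k\|\,\|x_k-x\|.
\]
The first term on the right is bounded in $k$. By the uniform boundedness principle, the vectors $y_k/(1+\|y_k\|\|x_k-x\|)$ are bounded in norm by some $c$. Then $\|y_k\|\le2c$ as soon as $c\|x_k-x\|\le\frac12$, a contradiction.
\end{proof}

The next lemma contains the formula of \cite[Theorem~5]{EMR}, whose proof carries over to $H$. Here and below we use that a bounded weakly null net $(v_\alpha)$ satisfies
\begin{equation}\label{weak}
h(p,v_\alpha)\to0\quad\mbox{for every }p\in H,
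\end{equation}
because $\langle\cdot,v_\alpha\rangle\to0$ uniformly on the compact set $F(p)$.

\begin{lemma}[global formula]\label{global}
Let $F:H\to\CC(H)$ be $\ell$-ROSL with $\ell<0$. Then $S\subset G(x)$ for all $x\in H$. If $F$ is upper hemicontinuous, then $S=\bigcap_{x\in H}G(x)$, and $S$ is compact.
\end{lemma}

\begin{proof}
Consider the normalized case. If $z\in S$, then $h(z,z-x)\ge0$, and so $z\in G(x)$ by \eqref{rosl} and \eqref{member}. Conversely, if $z\in G(x)$ for all $x$, then $h(z-tv,v)\ge0$ for all $t>0$ and $v\in H$. Upper hemicontinuity gives $h(z,\cdot)\ge0$, and $0\in F(z)$ follows by separation.

Thus $S$ is closed and bounded. If $p_k\in S$ converges weakly to $p$, then $\|p_k-p\|^2\le h(p,p_k-p)\to0$ by \eqref{weak}. Hence $S$ is compact.
\end{proof}

\section{Simultaneous solvability along rays}\label{solv}

We prepare the solvability theorem with two lemmas. The first applies Brouwer's theorem to a projection equation, a device familiar from variational and quasi-variational inequalities \cite{HS,CP}.

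\begin{lemma}[zeros with a prescribed normal]\label{brouwer}
Let $B$ be the closed ball of radius $R>0$ about the origin of a finite-dimensional Euclidean space $V$. Let $\Phi:B\to\CC(V)$ be continuous in the Hausdorff metric, with $\langle y,x\rangle<0$ whenever $\|x\|=R$ and $y\in\Phi(x)$. Then for every $z\in V$ there is $p\in B$ such that
\[
0\in\Phi(p)\quad\mbox{and}\quad\langle y,z-p\rangle\le0\;\mbox{ for all }\;y\in\Phi(p).
\]
\end{lemma}

\begin{proof}
The function $f(x)=P_{\Phi(x)}(z-x)$ is continuous. Indeed, it is bounded, and if $x_k\to x$, then every cluster point of $f(x_k)$ is a point of $\Phi(x)$ nearest to $z-x$, and so equals $f(x)$. Brouwer's theorem provides $p\in B$ with $p=P_B(p+f(p))$. Hence either $f(p)=0$, or $\|p\|=R$ and $f(p)=\lambda p$ with $\lambda>0$. The second case contradicts the assumption on $\Phi$. Thus $P_{\Phi(p)}(z-p)=0$, which is equivalent to the assertion.
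\end{proof}

The second lemma removes the continuity assumption by the standard approximation with partitions of unity; cf.\ \cite{AC}.

\begin{lemma}[finite-dimensional sections]\label{section}
Let $F:H\to\CC(H)$ be $(-1)$-ROSL, let $\bar y=0$, and let $z$ belong to a finite-dimensional subspace $V\subset H$. Then there is $p\in V$ with the following properties:
\begin{itemize}
\item[\rm(a)] $p\in G(w)$ for all $w\in V$;
\item[\rm(b)] for each $\gamma>0$ there is $x\in V$ with $\|x-p\|\le\gamma$ and $h(x,z-x)\le\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $R=\|F(0)\|+1$ and $B=V\cap B_R(0)$. By Lemma~\ref{bounded}, $F$ is bounded on $B$ by some $M$. Given $\delta>0$, choose finitely many nodes $x_i\in B$ and a continuous partition of unity $(\varphi_i)$ on $B$ such that $\varphi_i(x)>0$ implies $\|x-x_i\|<\delta$. The mapping
\[
\Phi(x)=\sum_i\varphi_i(x)P_VF(x_i)
\]
from $B$ to $\CC(V)$ is continuous, and the support function of $\Phi(x)$ at $v\in V$ is $\sum_i\varphi_i(x)h(x_i,v)$. If $w\in V$ and $\varphi_i(x)>0$, then \eqref{rosl} gives
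\begin{align*}
h(x_i,x-w)&\le h(w,x_i-w)-\|x_i-w\|^2+M\delta\\
&\le h(w,x-w)-\|x-w\|^2+c_w\delta,
\end{align*}
where $c_w=M+\|F(w)\|+2(R+\|w\|)$. Consequently,
\begin{equation}\label{approx}
\langle y,x-w\rangle\le h(w,x-w)-\|x-w\|^2+c_w\delta
\end{equation}
for all $x\in B$, $y\in\Phi(x)$ and $w\in V$. For $w=0$ and $\|x\|=R$ the right-hand side is at most $-R+c_0\delta$. So Lemma~\ref{brouwer} applies for all small $\delta$ and yields a point $p_\delta\in B$. Taking $x=p_\delta$ and $y=0$ in \eqref{approx}, we obtain
\[
\|p_\delta-w\|^2\le h(w,p_\delta-w)+c_w\delta\;\mbox{ for all }\;w\in V.
\]
Moreover, $\sum_i\varphi_i(p_\delta)h(x_i,z-p_\delta)\le0$. Hence some node $x^\delta$ satisfies $\|x^\delta-p_\delta\|<\delta$ and $h(x^\delta,z-p_\delta)\le0$, and therefore $h(x^\delta,z-x^\delta)\le M\delta$. Any cluster point $p$ of $p_\delta$ as $\delta\downarrow0$ has properties (a) and (b).
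\end{proof}

We pass to the whole space by a Galerkin argument of Browder--Minty type. Galerkin approximations of ROSL mappings are also used in \cite{RW}.

\begin{theorem}[simultaneous solvability]\label{foot}
Let $F:H\to\CC(H)$ be upper hemicontinuous and $\ell$-ROSL with $\ell<0$, and let $\bar y,z\in H$. Then there is $p\in S=F^{-1}(\bar y)$ such that every point $x=p+t(z-p)$ with $t>0$ satisfies
\begin{equation}\label{ray}
\langle y-\bar y,x-p\rangle\le\ell\|x-p\|^2\;\mbox{ for all }\;y\in F(x).
\end{equation}
If $z\notin S$, then none of these points $x$ belongs to $S$, and $p\in\bd S$.
\end{theorem}

\begin{proof}
Consider the normalized case. The pairs $\alpha=(V,n)$, where $V$ is a finite-dimensional subspace containing $z$ and $n$ is a positive integer, form a directed set under the componentwise order. Let $p_\alpha$ and $x_\alpha$ be the points given by Lemma~\ref{section} for $V$ and $\gamma=1/n$. Since $p_\alpha\in G(0)$, the net $(p_\alpha)$ is bounded. We pass to a subnet along which it converges weakly to some $p$.

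Each fixed $w\in H$ eventually belongs to $V$, and then $p_\alpha\in G(w)$. For $w=p$ this means that eventually
\[\|p_\alpha-p\|^2\le h(p,p_\alpha-p).\]
By \eqref{weak}, both $p_\alpha$ and $x_\alpha$ converge to $p$ in norm. As the sets $G(w)$ are closed, $p$ lies in all of them, and $p\in S$ by Lemma~\ref{global}.

Let $M$ bound $F$ near $p$, and let $x=p+t(z-p)$ with $t>0$. Using \eqref{rosl} and the identity $x-x_\alpha=t(z-x_\alpha)+(1-t)(p-x_\alpha)$, we eventually have
\[
h(x,x-x_\alpha)+\|x-x_\alpha\|^2\le h(x_\alpha,x-x_\alpha)\le\frac tn+M|1-t|\,\|p-x_\alpha\|.
\]
In the limit we get $h(x,x-p)\le-\|x-p\|^2$, which is \eqref{ray}. If $z\notin S$, then $x\ne p$, so \eqref{ray} rules out $0\in F(x)$. Letting $t\downarrow0$ shows that $p\in\bd S$.
\end{proof}

We call any such $p$ a {\em foot point} of $z$. For $F(x)=C-x$ with $C\in\CC(H)$, in the normalized case, it is the projection $P_C(z)$. By \eqref{ball}, the case $t=1$ of Theorem~\ref{foot} says that
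\[
F^{-1}(\bar y)\cap\bigcap_{y\in F(z)}B\Big(z+\frac1{2\ell}(\bar y-y),\frac1{2|\ell|}\|\bar y-y\|\Big)\ne\emptyset.
\]
The solvability theorems of \cite{BR15,RW} provide a solution in each of these balls separately.

\section{Local and boundary formulas for preimages}\label{local}

The main theorem rests on four lemmas. The first shows that $z\notin G(x)$ when $x$ is close to the open segment between $z$ and its foot point.

\begin{lemma}[exclusion near a ray]\label{exclusion}
In the normalized case of Theorem~\ref{foot}, let $p$ be a foot point of $z\notin S$, and put $r=\|z-p\|$ and $e=(z-p)/r$. Let $x=p+se+\eta$ with $0<s<r$ and $\eta\in H$. Suppose that $\|F(x)\|\le M$ and that $\|F(p+te)\|\le M$ for all small $t>0$. Then
\[
z\in G(x)\;\Longrightarrow\;s(r-s)\le2M\|\eta\|.
\]
\end{lemma}

\begin{proof}
Let $q=p+te$ with small $t\in(0,s)$. By \eqref{ray} we have $h(q,e)\le0$, and hence \eqref{rosl} gives
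\[
h(x,x-q)+\|x-q\|^2\le h\big(q,(s-t)e+\eta\big)\le M\|\eta\|.
\]
Letting $t\downarrow0$, we find $h(x,x-p)\le M\|\eta\|-\|x-p\|^2$. Now suppose that $z\in G(x)$. Since $s(z-x)=(r-s)(x-p)-r\eta$, it follows from \eqref{member} and sublinearity that
\[
s\|z-x\|^2\le(r-s)\big(M\|\eta\|-\|x-p\|^2\big)+rM\|\eta\|.
\]
Substituting $z-x=(r-s)e-\eta$ and $x-p=se+\eta$, we conclude that
\[
rs(r-s)+r\|\eta\|^2=s\|z-x\|^2+(r-s)\|x-p\|^2\le2rM\|\eta\|.\qedhere
\]
\end{proof}

This leads to a criterion that only involves the behavior of $D$ at the boundary of the preimage.

\begin{lemma}[sufficient conditions for determining sets]\label{sufficient}
Let $F:H\to\CC(H)$ be upper hemicontinuous and $\ell$-ROSL with $\ell<0$. A set $D\subset H$ is determining if each $p\in\bd S$ satisfies at least one of the following conditions:
\begin{itemize}
\item[\rm(a)] $T_D(p)$ contains every unit vector $e$ such that $p+te\notin S$ for all $t>0$;
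\item[\rm(b)] $p\in\cl D$, and $F$ is lower hemicontinuous at $p$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider the normalized case and fix $z\notin S$. By Lemma~\ref{global}, it suffices to find $x\in D$ with $z\notin G(x)$. Let $p\in\bd S$ be a foot point of $z$, define $r$ and $e$ as in Lemma~\ref{exclusion}, and let $M$ bound $F$ near $p$.

In case (a), Theorem~\ref{foot} shows that $e\in T_D(p)$. Thus there are points $x_k=p+s_ke+\eta_k\in D$ with $s_k\downarrow0$ and $\|\eta_k\|/s_k\to0$. For large $k$ we have $\|F(x_k)\|\le M$ and $s_k(r-s_k)>2M\|\eta_k\|$, so $z\notin G(x_k)$ by Lemma~\ref{exclusion}.

In case (b), inequality \eqref{ray} gives $h(p,e)\le\liminf_{t\downarrow0}h(p+te,e)\le0$. Choose $x_k\in D$ with $x_k\to p$. Local boundedness and upper hemicontinuity imply
\[
\limsup_{k\to\infty}h(x_k,z-x_k)\le h(p,z-p)\le0<r^2=\lim_{k\to\infty}\|z-x_k\|^2.
\]
Hence $z\notin G(x_k)$ for large $k$ by \eqref{member}.
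\end{proof}

The other two lemmas go in the opposite direction. In the first of them, $G_F$ is still formed with the constant $\ell$.

\begin{lemma}[necessity of the boundary]\label{necessary}
Let $F:H\to\CC(H)$ be upper hemicontinuous and $\ell_0$-ROSL, where $\ell_0<\ell<0$. Then every determining set $D$ satisfies $\bd S\subset\cl D$.
\end{lemma}

\begin{proof}
This time we normalize so that $\bar y=0$, $\ell_0=-1$ and $\ell=-\kappa$ with $0<\kappa<1$. Then \eqref{rosl} holds, while $z\in G(x)$ means $h(x,z-x)\ge\kappa\|z-x\|^2$.

Suppose that $p\in\bd S\setminus\cl D$, and note that $p\in S$ because $S$ is closed. Choose $\rho>0$ such that $B_\rho(p)$ misses $D$ and $F$ is bounded on $B_\rho(p)$ by some $M$. Take $z\notin S$ so close to $p$ that $\gamma=\|z-p\|$ satisfies $\gamma<\rho$ and $\rho^2-M\gamma\ge\kappa(\rho+\gamma)^2$.

Given $x\in D$, let $w$ be the point between $x$ and $z$ with $\|w-p\|=\rho$. Since $0\in F(p)$, inequality \eqref{rosl} gives $h(w,p-w)\ge\rho^2$, and thus
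\[
h(w,z-w)\ge\rho^2-M\gamma\ge\kappa\|z-w\|^2.
\]
With $e=(z-x)/\|z-x\|$, another application of \eqref{rosl} yields
\[
h(x,e)\ge h(w,e)+\|w-x\|\ge\kappa\|z-w\|+\|w-x\|\ge\kappa\|z-x\|.
\]
So $z\in G(x)$ for all $x\in D$, and $D$ is not determining.
\end{proof}

\begin{lemma}[necessity of upper hemicontinuity]\label{uhc}
Let $F:H\to\CC(H)$ be $\ell$-ROSL with $\ell<0$. If there is a determining set for every $\bar y\in H$, then $F$ is upper hemicontinuous.
\end{lemma}

\begin{proof}
Let $x_k\to z$ and $v\in H$, and choose $y_k\in F(x_k)$ with $\langle y_k,v\rangle=h(x_k,v)$. By Lemma~\ref{bounded}, a subsequence of $(y_k)$ converges weakly to some $\bar y$ with $\langle\bar y,v\rangle=\limsup_kh(x_k,v)$. For each $x\in H$ the ROSL property gives
\[
h(x,x_k-x)-\langle y_k,x_k-x\rangle\ge|\ell|\,\|x_k-x\|^2.
\]
Passing to the limit and using \eqref{ball}, we get $z\in G_F(x,\bar y)$ for all $x$. Since there is a determining set for $\bar y$, we have $\bar y\in F(z)$. Therefore $\limsup_kh(x_k,v)\le h(z,v)$.
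\end{proof}

We can now state the main result. For $H=\R^d$, parts (i) and (ii) answer the two questions of \cite{EMR}.

\begin{theorem}[local and boundary formulas for preimages]\label{main}
Let $F:H\to\CC(H)$ be upper hemicontinuous and $\ell$-ROSL with $\ell<0$, and let $\bar y\in H$. Then $S=F^{-1}(\bar y)$ is nonempty and compact, and the following statements hold.
\begin{itemize}
\item[\rm(i)] For every $\eps>0$ we have
\[
F^{-1}(\bar y)=\bigcap_{x\in B_\eps(S)}G_F(x,\bar y).
\]
More generally, every set whose closure contains $B_\eps(S)\setminus S$ is determining.
\item[\rm(ii)] If $F$ is lower hemicontinuous at the points of $\bd S$, in particular if $F$ is continuous, then
\[
F^{-1}(\bar y)=\bigcap_{x\in S}G_F(x,\bar y)=\bigcap_{x\in\bd S}G_F(x,\bar y).
\]
More generally, every set whose closure contains $\bd S$ is determining.
\item[\rm(iii)] If, in the situation of {\rm(ii)}, $F$ is also $\ell_0$-ROSL for some $\ell_0<\ell$, then a set $D\subset H$ is determining if and only if $\bd S\subset\cl D$.
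\end{itemize}
Conversely, an $\ell$-ROSL mapping $F:H\to\CC(H)$ that satisfies the formula in {\rm(i)} for every $\bar y$ is upper hemicontinuous.
\end{theorem}

\begin{proof}
The set $S$ is nonempty by Theorem~\ref{foot} and compact by Lemma~\ref{global}. Suppose that $B_\eps(S)\setminus S\subset\cl D$. If $p\in\bd S$ and $e$ is a unit vector as in Lemma~\ref{sufficient}(a), then $p+te\in\cl D$ for $0<t\le\eps$, and so $e\in T_D(p)$. This proves (i). Part (ii) follows from Lemma~\ref{sufficient}(b), and (iii) from (ii) and Lemma~\ref{necessary}. The converse follows from Lemma~\ref{uhc}.
\end{proof}

Lower hemicontinuity cannot be dropped from (ii), as \cite[Example~6]{EMR} shows. The additional assumption in (iii) is needed as well: for $F(x)=B_1(0)-x$ on $\R^d$ and $\ell=-1$ we have $G_F(0,0)=B_1(0)=F^{-1}(0)$, so $\{0\}$ is determining. The next example shows that condition (a) of Lemma~\ref{sufficient} cannot be weakened when the preimage is a single point.

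\begin{example}\label{cone}
Let $H=\R^d$, let $e$ be a unit vector, and let $0\le\rho\le r$ with $0<r<1$. Put
\[
z=re,\qquad K=\co\big(\{0\}\cup B_\rho(z)\big),\qquad F(x)=-x-\partial d_K(x),
\]
where $\partial d_K$ is the subdifferential of the convex function $d_K=\dist(\cdot,K)$. Then $F:\R^d\to\CC(\R^d)$ is upper semicontinuous and $(-1)$-ROSL, with $F^{-1}(0)=\{0\}$ and $\|F(x)\|\le1+\|x\|$.

If $x\notin\inter K$, then $\partial d_K(x)$ contains a unit vector $n$. The subgradient inequality at $z+\rho n\in K$ gives $\langle-n,z-x\rangle\ge d_K(x)+\rho$. As $\langle z,\cdot\rangle\ge0$ on $K$, we also have $\langle z,x\rangle\ge-rd_K(x)$. Therefore
\begin{align*}
\langle-x-n,z-x\rangle-\|z-x\|^2&=\langle-n,z-x\rangle-r^2+\langle z,x\rangle\\
&\ge\rho+(1-r)d_K(x)-r^2,
\end{align*}
and consequently
\begin{equation}\label{survive}
z\in G_F(x,0)\quad\mbox{if }\;x\notin\inter K\;\mbox{ and }\;\rho+(1-r)d_K(x)\ge r^2.
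\end{equation}

Take $\rho=r^2$. The nonzero points of $K$ have the form $s(e+u)$ with $0<s\le r$ and $\|u\|\le r$, and $0\notin\inter K$. If $e\notin T_D(0)$, then $D$ misses $\inter K$ for small $r$, so $D$ is not determining by \eqref{survive}. Together with Lemma~\ref{sufficient}, this shows that a set $D\subset\R^d$ is determining for {\em all} upper semicontinuous $(-1)$-ROSL mappings with $F^{-1}(0)=\{0\}$ if and only if $T_D(0)=\R^d$.
\end{example}

\section{Error bounds for the formula on nets}\label{nets}

In a computation $F$ can only be evaluated at finitely many points. Lemma~\ref{exclusion} controls the resulting error without any modulus of continuity, and it only requires a net on one level set of $\dist(\cdot,S)$.

\begin{theorem}[error bound for preimages]\label{error}
Let $F:H\to\CC(H)$ be upper hemicontinuous and $\ell$-ROSL with $\ell<0$, let $S=F^{-1}(\bar y)$, and let $\eps>0$ and $\delta\ge0$. Suppose that $\|F(x)-\bar y\|\le M$ on $B_{\eps+\delta}(S)$, and that $D\subset H$ meets $B_\delta(w)$ for every $w$ with $\dist(w,S)=\eps$. Then
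\[
S\subset\bigcap_{x\in D}G_F(x,\bar y)\subset B\Big(S,\;\eps+\frac{2M\delta}{|\ell|\eps}\Big).
\]
\end{theorem}

\begin{proof}
The first inclusion is part of Lemma~\ref{global}. Normalization replaces $M$ by $M/|\ell|$, so it suffices to prove the second one in the normalized case. Let $z$ belong to the intersection, with $\dist(z,S)>\eps$, and take $p$, $r$ and $e$ as in Lemma~\ref{exclusion}. By the intermediate value theorem, there is $s\in(0,r)$ with $\dist(p+se,S)=\eps$. Then $s\ge\eps$ and $r-s\ge\dist(z,S)-\eps$. Choose $x=p+se+\eta\in D$ with $\|\eta\|\le\delta$. Since $x\in B_{\eps+\delta}(S)$ and $z\in G(x)$, Lemma~\ref{exclusion} yields
\[
\eps\big(\dist(z,S)-\eps\big)\le s(r-s)\le2M\delta.\qedhere
\]
\end{proof}

The choice $\eps=\sqrt{2M\delta/|\ell|}$ gives the following estimate.

\begin{corollary}[square root rate]\label{rate}
Let $F$ and $S$ be as in Theorem~\ref{error}, and let $a,M,\delta>0$ satisfy $\delta+\sqrt{2M\delta/|\ell|}\le a$. Suppose that $\|F(w)-\bar y\|\le M$ and $D\cap B_\delta(w)\ne\emptyset$ for all $w\in B_a(S)$. Then
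\[
S\subset\bigcap_{x\in D}G_F(x,\bar y)\subset B\Big(S,\sqrt{8M\delta/|\ell|}\Big).
\]
\end{corollary}

By Lemmas~\ref{bounded} and \ref{global}, $F$ is always bounded on some set $B_a(S)$. In $\R^d$ one can take for $D$ a finite grid covering the bounded set $B_a(G_F(0,\bar y))$, so $S$ need not be known in advance. Both estimates are optimal, up to absolute constant factors, over the class of mappings considered.

\begin{example}
Consider the mappings of Example~\ref{cone} with $d=2$ and $e=(1,0)$, and let $0<\delta\le\eps\le\frac12$. Here $\ell=-1$ and $S=\{0\}$, and $M=2$ is a bound on $B_1(S)$. In each of the following cases, \eqref{survive} shows that $z\in\bigcap_{x\in D}G_F(x,0)$, so the error is at least $r$.
\begin{itemize}
\item[(a)] Take $r=\sqrt{\delta/2}$, $\rho=0$ and $D=\{x:|x_2|\ge\delta\}$. This set meets every closed ball of radius $\delta$, and $d_K\ge\delta$ on $D$. The error is at least $\sqrt{\delta/2}$, while Corollary~\ref{rate} bounds it by $4\sqrt\delta$ for small $\delta$.
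\item[(b)] Take $r=\eps/2$, $\rho=0$ and $D=\{x:\|x\|=\eps\}$. Then $d_K\ge r$ on $D$. Hence the first term in Theorem~\ref{error} is needed.
\item[(c)] Take $r=\delta/(2\eps)$, $\rho=r^2$ and $D=\{x:\|x\|=\eps\}\setminus\inter K$. The set $K$ lies in a cone of half-angle $\arcsin r\le2r$, so each point of the circle is within $2r\eps=\delta$ of a point of $D$. Hence the second term is needed too.
\end{itemize}
\end{example}

\section{Mappings with noncompact values}\label{noncompact}

Suppose now that the values of $F$ are only nonempty, closed, bounded and convex. They are then weakly compact, so \eqref{member} and \eqref{rosl} remain true, and so does the global formula of Lemma~\ref{global}, with the same proof. The local formula does not survive. To show this we use a result of Benyamini and Sternfeld \cite{BS}.

\begin{lemma}[absence of approximate fixed points]\label{bs}
The closed unit ball $U$ of an infinite-dimensional normed space admits a Lipschitz mapping $T:U\to U$ with $\inf_{u\in U}\|T(u)-u\|>0$.
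\end{lemma}

\begin{theorem}[failure of localization for noncompact values]\label{counter}
On every infinite-dimensional Hilbert space $H$ there is a mapping $F$ with nonempty, closed, bounded and convex values that is Lipschitz in the Hausdorff metric, has a smallest ROSL constant $\ell<0$, and satisfies
\[
\emptyset\ne F^{-1}(0)\subsetneq\bigcap_{x\in B_\eps(F^{-1}(0))}G_F(x,0)\quad\mbox{for some }\eps>0.
\]
\end{theorem}

\begin{proof}
Write $H$ as an orthogonal sum $E\oplus\R\oplus\R$, and let $U$ be the closed unit ball of $E$. By Lemma~\ref{bs}, there are an $L$-Lipschitz mapping $T:U\to U$ and $c\in(0,1]$ with $\|T(u)-u\|\ge c$ on $U$. Put
\[
R=2L+1,\qquad\kappa=\frac{c^2}{2(R+2)^2},\qquad\eps=\frac{c^2}{4R+16}.
\]
For $a\in U$ the function $g_a(u)=\langle T(P_Uu),a-P_Uu\rangle$ is $R$-Lipschitz on $E$. Define
\[
f_a(u,t,s)=\big(a-u,\;R^{-1}g_a(u)-t,\;-\kappa s\big),\qquad F(x)=\{f_a(x):a\in U\}.
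\]
The set $F(x)$ is a continuous affine image of $U$, and thus convex and weakly compact. Each $f_a$ is $2$-Lipschitz, and hence so is $F$. If $x-x'=(u,t,s)$, then $\kappa\le\frac12$ gives
\[
\langle f_a(x)-f_a(x'),x-x'\rangle\le-\|u\|^2+\|u\||t|-t^2-\kappa s^2\le-\kappa\|x-x'\|^2.
\]
So $F$ is $\ell$-ROSL with $\ell=-\kappa$. Pairs of points that differ only in the last coordinate show that no smaller constant is possible. Since $g_u(u)=0$ for $u\in U$, we have $S=F^{-1}(0)=U\times\{0\}\times\{0\}$, and this set is contained in every $G_F(x,0)$.

Consider $z=(0,R,0)\notin S$. Given $x\in B_\eps(S)$, let $p=(u,0,0)$ be its projection onto $S$, and choose $a=T(u)$. Then
\[
\langle f_a(p),z-p\rangle=\langle a-u,-u\rangle+\langle a,a-u\rangle=\|T(u)-u\|^2\ge c^2.
\]
Using $\|f_a(p)\|\le4$, $\|x-p\|\le\eps$ and $\|z-x\|\le R+2$, we obtain
\[
\langle f_a(x),z-x\rangle\ge c^2-4\eps-2\eps(R+2)=\frac{c^2}2\ge\kappa\|z-x\|^2.
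\]
By \eqref{ball}, $z\in G_F(x,0)$ for all $x\in B_\eps(S)$.
\end{proof}

This construction also explains why a fixed point theorem enters Section~\ref{solv}. Applied to a fixed-point-free Lipschitz self-mapping of the unit ball of $\R^d$, it would contradict Theorem~\ref{main} in $\R^{d+2}$. Thus an affirmative answer to either question of \cite{EMR} implies Brouwer's theorem for Lipschitz mappings, and by uniform approximation for all continuous ones.

\section{Conclusions}\label{conc}

Preimages of upper hemicontinuous ROSL mappings with negative constants and convex compact values are determined by the values on an arbitrarily thin outer collar, and by the boundary values when the mapping is continuous. The formula is stable under discretization, at the sharp rate $\sqrt\delta$.

Two questions are left open. First, for an individual mapping that is discontinuous, or whose optimal constant is used in $G_F$, we have sufficient conditions for determining sets but no characterization. Second, the setting of \cite{RW} allows noncompact values but requires upper semicontinuity of $h(\cdot,v)$ along weakly convergent sequences. Theorems~\ref{main} and \ref{counter} do not decide whether the local formula holds under that assumption.

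\end{document}
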